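# On Empirical Bayes Variational Autoencoders: A Curvature Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang and Yang (2021) bound the approximation error of a Gaussian empirical Bayes variational autoencoder by $\sigma^2$, up to logarithms, for data observed with noise level $\sigma$ around a manifold. We ask whether richer networks or a better learned prior can reduce this term. The latent dimension equals the manifold dimension and is below the data dimension. We allow every prior density, every measurable decoder mean, every constant isotropic decoder variance and every full-covariance Gaussian encoder.

For a fixed smooth distribution on a surface, under polynomial growth conditions, we obtain a dichotomy. The least possible risk has exact order $\sigma^2$ unless the surface is intrinsically flat or is, up to scale, isometric to one exceptional surface of negative curvature. In those two cases it is $O(\sigma^4)$. Curvature also forces order $\sigma^2$ for a flat manifold with a smooth bump in dimension three, and in higher dimensions if the encoder covariance determinants are locally comparable. When the latent density may depend on $\sigma$, order $\sigma^2$ is unavoidable in every dimension.

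## 1. Introduction

A variational autoencoder (VAE; Kingma and Welling, 2013) fits a latent variable model together with an encoder that approximates its posterior. In the empirical Bayes version (EBVAE) of Tang and Yang (2021), the prior is fitted as well. Their main application concerns data on a $d_z$-dimensional manifold in $\mathbb R^{d_x}$, perturbed by Gaussian noise of level $\sigma$. For Gaussian encoders and decoders with latent dimension $d_z$, their Theorem 7 bounds the risk by two terms. One vanishes as the sample size grows. The other is an approximation error of order $\sigma^2$ up to logarithms.

The second term appears because the posterior of the true model is slightly skewed. This does not show that it is necessary. The estimator can reparametrize the latent space and let the learned prior absorb the Jacobian. For a smooth curve, passing to arc length does remove the term. The estimator can also shrink the decoder variance, or use a discontinuous decoder that oscillates at scales depending on $\sigma$. A lower bound must exclude all these possibilities at once. We give such a bound, and identify intrinsic curvature as the obstruction.

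### 1.1. Related Work

Dai and Wipf (2019) showed that the variational gap of a Gaussian VAE can vanish with the decoder variance. Reizinger et al. (2022) computed the limiting gap of diagonal encoders, and Sorrenson et al. (2025) related it to orthogonal coordinates. Kumar and Poole (2020) observed that a constant encoder covariance favors flat manifolds. These last three effects come from restricting the covariance, whereas ours persists for arbitrary covariances in dimensions two and three. For a given posterior, the role of third derivatives in Gaussian approximation is well understood (Katsevich and Rigollet, 2024).

The closest result for unrestricted networks is due to Shekhovtsov et al. (2022). Using a theorem of Arnold and Strauss (1991), they showed that an exactly tight exponential family VAE has affine natural parameters. They also proved an approximate version on finite spaces with probabilities bounded below. Our Lemma 10 is a local, quantitative version of this principle for Gaussian models.

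Passing from local rigidity to an energy lower bound follows a strategy from elasticity (Friesecke et al., 2002; Lewicka and Pakzad, 2011). The exceptional metrics are classical objects, known as Killing tensors of flat space (Thompson, 1986) or Monge metrics (Ferapontov et al., 2014).

### 1.2. Summary of Contributions

Throughout, $d_z<d_x$. Items 1 and 2 concern a fixed distribution on the manifold satisfying the smoothness Assumption S below.

1. *We determine which surfaces allow a risk of smaller order than $\sigma^2$.* They are exactly those isometric to $dz_1^2+dz_2^2+c(z_1dz_2-z_2dz_1)^2$ for some $c\ge0$ (Theorem 4).

2. *We prove a rigidity theorem that needs no regularity of the decoder or prior.* Risk $o(\sigma^2)$ forces local coordinates, outside a small set, in which straight lines have constant speed (Theorem 2). For $d_z\ge4$ we need a condition on the encoder covariance determinants.

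3. *We show that the approximation term of Tang and Yang is sharp over their class, up to logarithms.* This holds in all dimensions, with unrestricted Gaussian encoders (Theorem 8).

### 1.3. Notations

We write $d=d_z$, and $\sigma$ for the noise level that Tang and Yang call $\sigma^*$. Euclidean and Frobenius norms are denoted by $|\cdot|$, and $\mathcal H^k$ is Hausdorff measure. Unspecified positive constants $c,C$ may change between lines. They never depend on $\sigma$ or on the fitted model.

### 1.4. Organization

Section 2 describes the setting, Section 3 states the general theorems, and Section 4 applies them. Section 5 discusses what remains open. Appendix A proves the main results and Appendix B proves the lemmas.

## 2. EBVAE with Gaussian Models

Let $1\le d<d_x$. The data density is $p_\sigma=(G_\#\pi_{\mathcal D})*\mathcal N(0,\sigma^2I)$, where $G:\mathbb R^d\to\mathbb R^{d_x}$. A *Gaussian model* consists of a density $\pi$ on $\mathbb R^d$ and

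$$p(x|z)=\mathcal N(F(z),s^2I),\qquad q(z|x)=\mathcal N(\mu(x),\Sigma(x)).$$

Here $s>0$, and $F$, $\mu$ and $\Sigma\succ0$ are arbitrary Borel maps. The risk of Tang and Yang is the marginal KL divergence plus the expected variational gap, that is,

$$\mathcal R=D_{\rm KL}\big(p_\sigma(x)q(z|x)\,\|\,\pi(z)p(x|z)\big).$$

Let $\Delta(\sigma)$ be its infimum over all Gaussian models. Every Gaussian EBVAE estimator has risk at least $\Delta(\sigma)$, whatever the sample size and architecture.

Let $g=DG^\top DG$. In the variable $v=(z-z_0)/\sigma$, the negative log posterior of the true model has leading cubic term $\frac\sigma4\partial_vg(v,v)$. We call a metric on an open subset of $\mathbb R^d$ a *Killing metric* if

$$\partial_v\,g_z(v,v)=0\qquad\text{for all }z\text{ and all constant vectors }v. \tag{1}$$

Equivalently, straight lines have constant speed. On a connected domain, the solutions of (1) are exactly the constant-coefficient quadratic forms in $v$ and $z\wedge v$ (Thompson, 1986). In particular, they are polynomial in $z$.

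## 3. Main Theoretical Results

We use a smooth version of Assumption B of Tang and Yang.

**Assumption S.** The maps $G$ and $\log\pi_{\mathcal D}$ are smooth, and $G$ has a smooth left inverse $Q:\mathbb R^{d_x}\to\mathbb R^d$. These three maps do not depend on $\sigma$, and each of their derivatives has at most polynomial growth. All moments of $\pi_{\mathcal D}$ are finite.

Then $M=G(\mathbb R^d)=\{x:G(Q(x))=x\}$ is a closed embedded submanifold. It is simply connected, and complete in the induced metric.

**Theorem 1.** *Under Assumption S, $\Delta(\sigma)=O(\sigma^2)$ as $\sigma\to0$. If $M$ is isometric to $\mathbb R^d$ with a Killing metric $\tilde g\succeq I$, then $\Delta(\sigma)=O(\sigma^4)$.*

The second case includes all curves and all intrinsically flat manifolds. Our main theorem goes in the converse direction. In dimensions four and above it uses the following condition.

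**Condition V.** For each compact $K\subset M$, the oscillation of $\log\det\Sigma(x)$ over the $5\sigma$-neighborhood of $K$ stays bounded as $\sigma\to0$.

**Theorem 2.** *Let Assumption S hold with $d\ge2$. Suppose there are $\sigma_j\to0$ and Gaussian models with risks $\mathcal R_j=o(\sigma_j^2)$. If $d\ge4$, suppose also that they satisfy Condition V. Then there is a closed set $E\subset M$ with $\mathcal H^{d-2}(E)=0$ such that $M\setminus E$ has an atlas, with locally affine transition maps, in which the induced metric is a Killing metric. For $d=2$, the set $E$ is empty.*

**Remark 3.** The proof first turns an arbitrary model of small risk into smooth coordinates that nearly satisfy (1). The difficulty is that (1) controls only the symmetric part of the Christoffel symbols, so these coordinates could oscillate rapidly or degenerate. We exclude this with divergence identities whose quadratic terms are positive definite on the remaining part (Lemma 14). The theorem also holds with squared Hellinger distance in place of KL divergence.

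## 4. Applications

### 4.1. Surfaces

For $c\ge0$, consider the metric on $\mathbb R^2$ given by

$$g_c=dz_1^2+dz_2^2+c\,(z_1dz_2-z_2dz_1)^2=dr^2+r^2(1+cr^2)\,d\theta^2.$$

The metric $g_0$ is flat. The metrics with $c>0$ agree up to scale and isometry, and have Gauss curvature $-c(3+2cr^2)/(1+cr^2)^2$.

**Theorem 4.** *Let Assumption S hold with $d=2<d_x$. If $M$ is isometric to $(\mathbb R^2,g_c)$ for some $c\ge0$, then $\Delta(\sigma)=O(\sigma^4)$. Otherwise $\Delta(\sigma)\asymp\sigma^2$ as $\sigma\to0$.*

The curved exception does occur.

**Proposition 5.** *For each $c>0$, some $G:\mathbb R^2\to\mathbb R^7$ induces $g_c$ and satisfies Assumption S with a standard Gaussian $\pi_{\mathcal D}$.*

**Remark 6.** Within Assumption S, the dichotomy depends on neither the embedding nor the latent density. A sheet bent without stretching has error $O(\sigma^4)$. A single point of positive curvature forces order $\sigma^2$.

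### 4.2. Higher Dimensions

**Corollary 7.** *Let Assumption S hold. Suppose $M$ is not flat but has a nonempty flat open subset. If $d\in\{2,3\}$, then $\Delta(\sigma)\asymp\sigma^2$. If $d\ge4$, every family of models satisfying Condition V has $\liminf_{\sigma\to0}\mathcal R/\sigma^2>0$.*

For example, take $\pi_{\mathcal D}$ standard Gaussian and $G(z)=(z,b(z))$, where $b\in C_c^\infty(\mathbb R^d)$ has a nondegenerate maximum. This fixed example satisfies Assumption B of Tang and Yang at every smoothness level.

### 4.3. The Worst Case

The bound of Tang and Yang is uniform over a class, so an example showing its sharpness may depend on $\sigma$.

**Theorem 8.** *Let $1\le d<d_x$, $G(z)=(z,0)$, and*

$$\pi_{\mathcal D}(z)=(2\pi)^{-d/2}e^{-|z|^2/2}\big(1+\sigma\sin(z_1/\sigma)\big).$$

*Then $\Delta(\sigma)\ge c\sigma^2$ for all sufficiently small $\sigma$, where $c>0$ depends only on $d_x$.*

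For $\sigma\le1/2$, this density is at most twice the standard Gaussian density, and $|\nabla\log\pi_{\mathcal D}(z)|\le|z|+2$. It satisfies their Assumption B and Condition B with constants independent of $\sigma$.

## 5. Discussion

The $\sigma^2$ term of Tang and Yang cannot in general be removed by network capacity or prior learning. For surfaces satisfying Assumption S, it can be removed only for the metrics $g_c$.

For $d\ge3$ our classification is incomplete, since we have not shown that the necessary condition of Theorem 2 is sufficient. For $d\ge4$ we do not know whether Condition V can be dropped. Our results do not address the estimation term, a latent dimension larger than that of $M$, or a decoder variance depending on $z$.

## Appendix A. Proof of Main Results

### A.1. Proof of Theorem 1

Use the true prior and decoder. A nearly optimal encoder can be selected measurably, for each $x$, from a countable dense set of Gaussians. Writing $X=G(Z)+\sigma\zeta$, it therefore suffices to approximate the posterior by a Gaussian depending on $(Z,\zeta)$.

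Put $\Lambda=2+|Z|+|\zeta|$, $J=DG(Z)$ and $H=D^2G(Z)$. All moments of $\Lambda$ are finite, and the left inverse gives $J^\top J\succeq\Lambda^{-C}I$. In the variable $v=(z-Z)/\sigma$, the posterior is proportional to $e^{-U}$, where

$$U(v)=\frac12\Big|\zeta-\frac{G(Z+\sigma v)-G(Z)}\sigma\Big|^2-\log\frac{\pi_{\mathcal D}(Z+\sigma v)}{\pi_{\mathcal D}(Z)}.$$

Define the quadratic polynomial

$$U_0(v)=\tfrac12|\zeta-Jv|^2-\tfrac\sigma2\langle\zeta,H(v,v)\rangle-\sigma\langle\nabla\log\pi_{\mathcal D}(Z),v\rangle.$$

By Taylor's theorem, $R=U-U_0$ equals $\frac\sigma2\langle Jv,H(v,v)\rangle+O(\sigma^2(\Lambda+|v|)^C)$. Thus $|R|\le\sigma^k(\Lambda+|v|)^C$ with $k=1$, and with $k=2$ if $g$ satisfies (1).

Choose $b>0$ small and then $b'>0$ much smaller. On the event $\Lambda\le\sigma^{-b'}$, the density $q\propto e^{-U_0}$ is Gaussian, with mean and covariance bounded by $\Lambda^C$. Its divergence from the posterior is

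$$\mathbb E_qR+\log\mathbb E_qe^{-R}\le\mathbb E_q[e^{-R}-1+R].$$

On $|v|\le\sigma^{-b}$ we have $|R|\le1$, so this region contributes at most $\mathbb E_qR^2\le\Lambda^C\sigma^{2k}$. On its complement, Gaussian tails make the contribution of $|R|$ smaller than any power of $\sigma$. The left inverse gives $|G(z)-G(Z)|\ge\min(1,\Lambda^{-C}|z-Z|)$, and hence

$$\int_{|v|>\sigma^{-b}}e^{-U}\,dv\le\sigma^{-d}\pi_{\mathcal D}(Z)^{-1}\exp(-\sigma^{-b}/2).$$

Both $\pi_{\mathcal D}(Z)$ and $\int e^{-U_0}$ are at least $e^{-\Lambda^C}$. So the contribution of $e^{-R}$ is negligible too.

On $\Lambda>\sigma^{-b'}$, use $\mathcal N(Z,\sigma^2I)$. Since $p_\sigma\le\sigma^{-d_x}$, its divergence is at most $\Lambda^C+C\log(1/\sigma)$. The expected contribution of this event is $O(\sigma^4)$. Altogether, $\Delta(\sigma)=O(\sigma^{2k})$.

Finally, let $\varphi:(\mathbb R^d,g)\to(\mathbb R^d,\tilde g)$ be an isometry. Since $\tilde g\succeq I$ is polynomial, the Jacobians of $\varphi$ and $\tilde G=G\circ\varphi^{-1}$ have polynomial growth. So does that of $\varphi^{-1}=Q\circ\tilde G$. The transformation law for Christoffel symbols extends this to all higher derivatives. Hence $(\tilde G,\varphi_\#\pi_{\mathcal D})$ satisfies Assumption S and generates the same data, with $k=2$. ∎

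### A.2. Local Structure of a Model with Small Risk

For $a\in M$, split $\xi\in\mathbb R^{d_x}$ into its tangent and normal parts, $\xi=u+\nu$. Let $\mathrm{II}_a$ be the second fundamental form.

**Lemma 9.** *Under Assumption S, uniformly for $a$ in a compact subset of $M$ and $|\xi|\le6$, we have $p_\sigma(a)\asymp\sigma^{d-d_x}$ and*

$$\log\frac{p_\sigma(a+\sigma\xi)}{p_\sigma(a)}=-\tfrac12|\nu|^2+\sigma\langle b_a,\xi\rangle+\tfrac\sigma2\langle\nu,\mathrm{II}_a(u,u)\rangle+O(\sigma^2), \tag{2}$$

*where $b_a$ is a bounded vector.*

Fix a Gaussian model and define

$$h(x)^2=\frac1{p_\sigma(x)}\int\Big(\sqrt{p_\sigma(x)q(z|x)}-\sqrt{\pi(z)p(x|z)}\Big)^2dz.$$

KL divergence dominates squared Hellinger distance, so $\int h^2p_\sigma\le\mathcal R$.

Let $\mathbb B=\{|\xi|\le5\}\subset\mathbb R^{d_x}$. For a center $a\in\mathbb R^{d_x}$ and a scale $r>0$, put

$$\gamma=\frac{r^2}{s^2},\qquad\ell(\xi)=\log\frac{p_\sigma(a+r\xi)}{p_\sigma(a)},\qquad\epsilon(a,r)^2=\int_{\mathbb B}h(a+r\xi)^2\,d\xi.$$

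Let $\theta(\xi)$ be the quadratic polynomial $z\mapsto\log q(z|a+r\xi)+\ell(\xi)+\gamma|\xi|^2/2$. Let $\mathcal Q$ be the open convex set of quadratic polynomials with negative definite Hessian, and put $\Psi(\theta)=\log\int e^\theta dz$ on $\mathcal Q$. In the next two lemmas, constants and smallness thresholds depend only on $d_x$.

**Lemma 10.** *Suppose $\gamma\le2$, $|\ell|\le20$ on $\mathbb B$, and $\epsilon=\epsilon(a,r)$ is small. After an affine change of latent coordinates, there is an affine map $\Theta$ from $\mathbb B$ into a fixed compact subset of $\mathcal Q$ such that*

$$\int_{\mathbb B}\min(1,|\theta-\Theta|)\,d\xi+\int_{\mathbb B}\Big|\Psi(\Theta)-\ell-\tfrac\gamma2|\xi|^2\Big|\,d\xi\le C\epsilon. \tag{3}$$

*It has the form*

$$\Theta(\xi)(z)=-\tfrac12z^\top(I+B_\xi)z+\langle W\xi,z\rangle+w(\xi),$$

*where the symmetric matrix $B_\xi$ is linear in $\xi$, $W$ is a matrix, and $w$ is affine.*

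**Lemma 11.** *In Lemma 10, suppose $\ell$ is uniformly within $\delta_0$ of a cubic polynomial. Suppose its quadratic part is $-\rho|\nu|^2/2$ and its cubic part vanishes when $\nu=0$, for an orthogonal splitting $\xi=u+\nu$ with $u$ of dimension $d$. Assume $0<\rho\le1$, one of $\gamma,\rho$ equals $1$, and $\delta=\epsilon+\delta_0$ is small. Then, after an orthogonal identification of the latent space with the $u$-space,*

$$|\gamma-\rho|+|B|^2\le C\delta,\qquad W\xi=u+O(\delta),\qquad\langle B_uu,u\rangle=O(\delta)$$

*on $\mathbb B$. Moreover, $\Psi(\Theta)$ is within $C\delta^{3/2}$ of a quartic polynomial.*

**Lemma 12.** *Let $K\subset M$ be compact with nonempty interior. Suppose, uniformly for $a\in K$ and $|\xi|\le6$, that $p_\sigma(a)\asymp\sigma^{d-d_x}$ and the left side of (2) equals $-|\nu|^2/2+O(\sigma)$. If $\sigma$ and $\mathcal R$ are small, then $\sigma^2/s^2\le2$. Every $\sigma$-separated set $\mathcal A\subset K$ satisfies*

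$$\sum_{a\in\mathcal A}\epsilon(a,\sigma)^2\le C\sigma^{-d}\mathcal R. \tag{4}$$

#### A.2.1. Proof of Theorem 8

Let $K$ be the unit ball of $\mathbb R^d\times\{0\}$. Gaussian integration gives $p_\sigma(a)\asymp\sigma^{d-d_x}$ for $a\in K$. With $r=\sigma$ and $|\xi|\le6$, it also gives

$$\ell(\xi)=-\tfrac12|\nu|^2+\sigma e^{-1/2}\sin(a_1/\sigma+u_1)+A_a(\xi)+O(\sigma^2),$$

where $A_a$ is affine with coefficients $O(\sigma)$. We may assume $\mathcal R\le\sigma^2$, so Lemma 12 applies.

Suppose $\epsilon=\epsilon(a,\sigma)\le\sigma$. Lemma 11 applies with $\delta=O(\sigma)$. By (3), $\ell$ is then within $C(\epsilon+\sigma^{3/2})$ of a quartic polynomial in $L^1(\mathbb B)$. But the distance of $\sin(t+u_1)$ from the quartic polynomials is bounded below uniformly in $t$.

Thus $\epsilon(a,\sigma)\ge c\sigma$ for every $a\in K$. Apply (4) to a separated set of $c\sigma^{-d}$ points. ∎

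### A.3. Rigidity

Let $\nabla$ be the Levi-Civita connection of $M$. For a local diffeomorphism $\phi$ from an open set $O\subset M$ to $\mathbb R^d$, define

$$\Gamma(v,v')=-(d\phi)^{-1}\nabla^2\phi(v,v').$$

The components of $\Gamma$ in the chart $\phi$ are the Christoffel symbols, and $\nabla-\Gamma$ is the flat connection of this chart. Flatness is the identity

$$\mathrm{Rm}(X,Y)V=(\nabla_X\Gamma)(Y,V)-(\nabla_Y\Gamma)(X,V)-\Gamma(X,\Gamma(Y,V))+\Gamma(Y,\Gamma(X,V)), \tag{5}$$

where $\mathrm{Rm}$ is the curvature tensor.

Let $T$ be the symmetric trilinear form with $T(v,v,v)=\langle\Gamma(v,v),v\rangle$. The metric in the chart satisfies (1) exactly when $T=0$. Both tensors are unchanged by affine changes of latent coordinates.

**Lemma 13.** *Let Assumption S hold, and let $U\subset M$ be open and relatively compact. Suppose $\sigma$ and $\mathcal R$ are small, depending on $U$. There are an open set $O\subset U$, a smooth local diffeomorphism $\phi:O\to\mathbb R^d$, and a Lipschitz function $\eta:U\to[0,1]$ whose support in $U$ lies in $O$, such that*

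$$\int_U\big((1-\eta)^2+|\nabla\eta|^2+\eta^2|T|^2\big)\le C_U\big(\mathcal R/\sigma^2+\sigma^2\big). \tag{6}$$

*For each $y\in O$, some $x$ within $7\sigma$ of $y$ and within $5\sigma$ of $M$ satisfies $|\det d\phi(y)|\asymp\sigma^{-d}(\det\Sigma(x))^{1/2}$, with constants depending only on $d_x$.*

**Lemma 14.** *Let $O$ lie in a compact set $K\subset M$. If $d\ge4$, suppose $\log|\det d\phi|$ has oscillation at most $b$ on $O$. Every Lipschitz $\chi$ with compact support in $O$ satisfies*

$$\int\chi^2|\Gamma|^2\le C\int\big(|\nabla\chi|^2+\chi^2+\chi^2|T|^2\big).$$

*The constant depends only on $M$, $K$ and, when $d\ge4$, on $b$.*

**Lemma 15.** *Let $(O_j,\phi_j,\eta_j)$ be as in Lemma 13, on sets $U_j$ exhausting $M$. Suppose $\eta_j\to1$ in $H^1_{\rm loc}$ and $\eta_j\Gamma_j\rightharpoonup\Gamma$ in $L^2_{\rm loc}$. Then $\Gamma$ satisfies (5) in the sense of distributions.*

#### A.3.1. Proof of Theorem 2

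Apply Lemma 13 on sets $U_j$ exhausting $M$ slowly enough that the right side of (6) tends to zero. For $\psi\in C_c^\infty(M)$, apply Lemma 14 with $\chi=\psi\eta_j$. When $d\ge4$, its hypothesis follows from Condition V and the last assertion of Lemma 13.

We find that $\eta_j\Gamma_j$ is bounded in $L^2_{\rm loc}$. A subsequential weak limit $\Gamma$ is symmetric and has $T=0$. By Lemma 15, it satisfies (5).

We next show that these equations determine all of $\nabla\Gamma$. The tensor $\Xi(a;i,j,k)=\langle(\nabla_k\Gamma)(i,j),a\rangle$ is symmetric in $i,j$, and its cyclic sum over $a,i,j$ vanishes. Equation (5) specifies its antisymmetrization in $i,k$.

This antisymmetrization is injective on such tensors. Indeed, an element of its kernel is symmetric in its last three arguments. Given four vectors, consider the four values obtained by placing one of them first. Any three of these values sum to zero, so all four vanish.

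In the coordinates given by $G$, it follows that

$$\partial_k\Gamma=P_k(x,\Gamma),$$

where $P_k$ is smooth in $x$ and a polynomial of degree at most two in $\Gamma$. Thus $\Gamma\in W^{1,1}_{\rm loc}$. For almost every pair $(x,y)$, it is absolutely continuous on the segment $[x,y]$ and solves the corresponding ordinary differential equation there.

Locally, the solution with initial value $\Gamma(x)$ exists and depends smoothly on $y$ whenever $|y-x|\le c/(1+|\Gamma(x)|)$. So for almost every $x$, the tensor $\Gamma$ agrees almost everywhere on this ball with a smooth tensor.

Let $E$ be the complement of the largest open set where $\Gamma$ has a smooth representative. Then $E$ is null, and locally

$$\operatorname{dist}(x,E)^{-1}\le C(1+|\Gamma(x)|)\quad\text{almost everywhere}.$$

Hence $\operatorname{dist}(\cdot,E)^{-2}$ is locally integrable. The $r$-neighborhood of each compact part of $E$ therefore has volume $o(r^2)$, which gives $\mathcal H^{d-2}(E)=0$.

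On $M\setminus E$, the connection $\nabla-\Gamma$ is smooth, flat and torsion-free. Its affine charts satisfy (1), because $T=0$. ∎

### A.4. Proofs of the Applications

#### A.4.1. Proof of Theorem 4

The upper bounds follow from Theorem 1. Suppose $\liminf\Delta(\sigma)/\sigma^2=0$. Theorem 2 gives a flat torsion-free connection on all of $M$ whose geodesics have constant Riemannian speed. Since $M$ is complete, these geodesics exist for all time.

A simply connected manifold with a complete flat torsion-free connection is affinely diffeomorphic to Euclidean space (Auslander and Markus, 1955). So the metric is a Killing metric on all of $\mathbb R^2$. With $\omega=z_1v_2-z_2v_1$, it has the form

$$q_0(v)+2l(v)\omega+c\,\omega^2,$$

where $q_0$ is quadratic and $l$ is linear.

For each $v\ne0$, the quantity $\omega$ takes every real value as $z$ varies. Positivity thus forces $c\ge0$. If $c=0$, it forces $l=0$, and the metric is flat.

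If $c>0$, write the form as $q_1(v)+c(\omega+l(v)/c)^2$, where $q_1$ is positive definite. A translation of $z$ removes $l$, and a linear change makes $q_1$ standard. The result is $g_{c'}$ for some $c'>0$. ∎

#### A.4.2. Proof of Corollary 7

If a lower bound fails, Theorem 2 applies. Since $\mathcal H^{d-1}(E)=0$, the set $M\setminus E$ is connected and dense. Its affine atlas is real analytic, and the metric is polynomial in each chart.

So $|\mathrm{Rm}|^2$ is analytic on $M\setminus E$. It vanishes on an open subset, hence on $M\setminus E$, and by continuity on $M$. This is a contradiction. The upper bound is Theorem 1. ∎

#### A.4.3. Proof of Proposition 5

By scaling, it suffices to treat $c=1/3$. We use overlapping families of spirals, as in Blanuša (1955). Put

$$f(r)=\tfrac12(r+\arctan r),\qquad w(r)=\big(r^2+r^4/3-f(r)^2\big)^{1/2}.$$

Near zero, $w/r^2$ is smooth, even and positive. Also $1-f'^2\sim r^2$ and $(w'/2)^2\sim2r^2/3$ as $r\to0$.

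Choose a nonnegative $\psi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\psi(\cdot-j)^2=1$. For $j\ge0$, put $\psi_j(r)=\psi(\lambda\log(r/r_0)-j)$, except that $\psi_0=1$ on $[0,r_0]$. Let $N_0=2$, and $N_j=\lceil Ne^{j/\lambda}\rceil$ for $j\ge1$. Define

$$w_j=\psi_jw/N_j,\qquad\kappa=1-f'^2-\sum_jw_j'^2.$$

Taking $\lambda$ and then $r_0$ small gives $w_0'^2\le\frac34(1-f'^2)$. The other terms are $O(N^{-2})$ uniformly and vanish on $[0,r_0]$. For large $N$ we therefore have $\kappa\asymp\min(r^2,1)$. In polar coordinates, set

$$G=\Big(fe^{i\theta},\ \sum_{j\text{ even}}w_je^{iN_j\theta},\ \sum_{j\text{ odd}}w_je^{iN_j\theta},\ \int_0^r\sqrt\kappa\Big)\in\mathbb C^3\times\mathbb R.$$

The terms within each sum have disjoint supports. So the induced metric is $dr^2+(f^2+w^2)d\theta^2=g_{1/3}$.

Near zero, $\sqrt\kappa/r$ is smooth and even, so $G$ is smooth. Its derivatives have polynomial growth because $N_j=O(1+r)$ on the support of $\psi_j$. Inverting the first component gives the required left inverse, since $1/2\le f'\le1$. ∎

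## Appendix B. Remaining Proofs

### B.1. Proof of Lemma 9

Near $a$, write $M$ as the graph $a+y+\psi(y)$ over its tangent space, where $\psi(y)=\frac12\mathrm{II}_a(y,y)+O(|y|^3)$. Let $f$ be the smooth positive density of the noiseless data in these coordinates. The rest of $M$ contributes an exponentially small amount.

Substituting $y=\sigma v$, we find that $p_\sigma(a+\sigma\xi)$ equals $(2\pi)^{-d_x/2}\sigma^{d-d_x}f(0)e^{-|\nu|^2/2}$ times

$$\int e^{-|u-v|^2/2}\Big(1+\tfrac\sigma2\langle\nu,\mathrm{II}_a(v,v)\rangle+\sigma\langle\nabla\log f(0),v\rangle\Big)dv+O(\sigma^2).$$

Integrate and take logarithms. ∎

### B.2. Proof of Lemma 10

Put $k_\xi(z)=e^{\gamma|\xi|^2/2}\pi(z)p(a+r\xi|z)/p_\sigma(a)$, and abbreviate $h(a+r\xi)$ to $h_\xi$. For any decoder mean $F$, the function $k_\xi(z)$ is log-affine in $\xi$ wherever $\pi(z)>0$. Thus

$$\sqrt{k_\xi k_{\xi'}}=k_{\bar\xi},\qquad\bar\xi=(\xi+\xi')/2.$$

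Also $\|e^{\theta(\xi)/2}-\sqrt{k_\xi}\|_{L^2(dz)}\le Ch_\xi$. By Cauchy–Schwarz,

$$\big\|e^{(\theta(\xi)+\theta(\xi'))/2}-e^{\theta(\bar\xi)}\big\|_{L^1(dz)}\le C(h_\xi+h_{\xi'}+h_{\bar\xi}) \tag{7}$$

whenever the three errors are at most one.

Call $\xi$ good if $h_\xi$ is below a sufficiently small constant. The other points have measure $O(\epsilon^2)$. Fix a good $\xi_0$, and choose latent coordinates in which its encoder is $\mathcal N(0,I)$. Let $\mathcal G$ consist of the good $\xi$ for which $(\xi+\xi_0)/2$ is also good. Then $|\mathbb B\setminus\mathcal G|=O(\epsilon^2)$.

The integrals $\int e^{\theta(\xi)}dz$ are bounded above and below. So (7) shows that the encoder at each $\xi\in\mathcal G$ has Hellinger affinity at least $c$ with $\mathcal N(0,I)$. Such Gaussians form a compact set. Hence $\theta(\mathcal G)$ lies in a fixed compact convex set $\mathcal C\subset\mathcal Q$.

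On $\mathcal C$ we have $|\theta-\theta'|\le C\|e^\theta-e^{\theta'}\|_1$, as one sees by integrating over $|z|\le1$. Let $\tilde\theta$ equal $\theta$ on $\mathcal G$ and a fixed element of $\mathcal C$ elsewhere. Define

$$\mathsf Df(\xi,\xi')=f(\xi)+f(\xi')-2f(\bar\xi).$$

Then (7) gives $\|\mathsf D\tilde\theta\|_{L^1(\mathbb B\times\mathbb B)}\le C\epsilon$.

We now use a Whitney-type inequality: the $L^1(\mathbb B)$ distance from $f$ to the affine functions is at most $C\|\mathsf Df\|_1$. To prove it, fix a smooth probability density $\chi$ supported inside $\mathbb B$. Then

$$f=\mathsf Kf+\int\mathsf Df(\cdot,\xi')\chi(\xi')\,d\xi',\qquad\mathsf Kf(\xi)=\int\big(2f(\bar\xi)-f(\xi')\big)\chi(\xi')\,d\xi'.$$

The operator $\mathsf K$ has a smooth kernel, so it is compact on $L^1(\mathbb B)$. By the Peetre–Tartar lemma, the resulting estimate $\|f\|_1\le\|\mathsf Kf\|_1+C\|\mathsf Df\|_1$ implies that $\mathsf D$ has closed range. Elements of its kernel are continuous and midpoint affine, hence affine. This proves the inequality.

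We obtain an affine $\Theta$ with $\|\tilde\theta-\Theta\|_1\le C\epsilon$. Its coefficients are bounded. The function $\operatorname{dist}(\Theta(\xi),\mathcal C)$ is therefore uniformly Lipschitz and has integral $O(\epsilon)$, so it is uniformly small. Thus $\Theta(\mathbb B)$ lies in a fixed compact convex neighborhood of $\mathcal C$ in $\mathcal Q$.

There $\Psi$ is Lipschitz, and $\Psi(\theta)=\ell+\gamma|\xi|^2/2$. This proves (3). A further affine change of latent coordinates, bounded and with bounded inverse, gives the stated form of $\Theta$. ∎

### B.3. Proof of Lemma 11

For $Z\sim\mathcal N(0,I)$ and symmetric $H$, the fourth cumulant of $\frac12Z^\top HZ+\langle b,Z\rangle$ is $3\operatorname{tr}H^4+12|Hb|^2$. Derivatives of $\Psi$ are cumulants, and $\Theta$ stays in a compact set. Hence

$$\partial_v^4\Psi(\Theta)\ge c|B_v|^4\quad\text{throughout }\mathbb B.$$

By (3), $\Psi(\Theta)$ is within $C\delta$ of a cubic polynomial in $L^1$. Integrating against a fixed nonnegative bump function and integrating by parts gives $|B|^4\le C\delta$.

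We may therefore expand in $B$. Modulo affine functions,

$$\Psi(\Theta)=\tfrac12|W\xi|^2+\tfrac14\operatorname{tr}B_\xi^2-\tfrac12\langle B_\xi W\xi,W\xi\rangle+\tfrac12|B_\xi W\xi|^2+O(|B|^3).$$

All norms on quartic polynomials are equivalent. So we can compare homogeneous parts in (3), with error $O(\delta+|B|^3)$. Put $\delta'=\delta+|B|^2$.

*Degree two.* We obtain

$$|W\xi|^2=\gamma|u|^2+(\gamma-\rho)|\nu|^2+O(\delta').$$

The least eigenvalue of $W^\top W$ is zero, because $d<d_x$. Thus $\gamma-\rho=O(\delta')$, and both numbers equal $1+O(\delta')$. By polar decomposition, an orthogonal identification gives $W=I+O(\delta')$ on the $u$-space. The mixed block of $W^\top W$ then gives $W\nu=O(\delta')$.

*Degree four.* We obtain

$$\sup_{\mathbb B}|B_\xi u|\le C(\delta+|B|^3)^{1/2}+C|B|\delta'.$$

The left side is a norm on $B$. Indeed, if it vanishes, then $B_\nu=0$, and $\langle B_uu',u''\rangle$ is antisymmetric in $u,u'$ and symmetric in $u',u''$. Such a tensor is zero. Absorbing the small terms gives $|B|^2\le C\delta$, so $\delta'=O(\delta)$.

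*Degree three.* Restricting to $\nu=0$ gives $\langle B_uu,u\rangle=O(\delta)$.

The last assertion follows from the expansion. ∎

### B.4. Proof of Lemma 12

Let $r=\min(s,\sigma)$. The $\sigma$-neighborhood of $K$ has volume at least $c\sigma^{d_x-d}$, and $p_\sigma\ge c\sigma^{d-d_x}$ on its $6\sigma$-neighborhood. By Fubini's theorem, some center $a$ within $\sigma$ of $K$ has $\epsilon(a,r)^2\le C\mathcal R$.

At this center, $|\ell|\le20$, and $\ell$ equals $-\rho|\nu|^2/2$ plus an affine function plus $O(\sigma)$, where $\rho=r^2/\sigma^2$. One of $\gamma,\rho$ equals one. Lemma 11 gives

$$\sigma^2/s^2=\gamma/\rho=1+O(\sqrt{\mathcal R}+\sigma).$$

Inequality (4) follows from the density bound and the bounded overlap of the balls $a+\sigma\mathbb B$. ∎

### B.5. Proof of Lemma 13

Choose a maximal $\sigma$-separated set $\mathcal A\subset\overline U$. Take a smooth partition of unity $(\chi_a)$ on $\overline U$, with $\chi_a$ supported within $2\sigma$ of $a$ and $|\nabla^i\chi_a|\le C\sigma^{-i}$ for $i\le2$.

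Write $\epsilon_a=\epsilon(a,\sigma)$. Call $a$ bad if $\epsilon_a$ exceeds a sufficiently small constant depending only on $d_x$. By (4), there are at most $C\sigma^{-d}\mathcal R$ bad centers. Let $D(y)$ be the distance from $y$ to the bad centers, and define

$$O=\{y\in U:D(y)>2\sigma\},\qquad\eta=\min\{1,(D/\sigma-3)_+\}.$$

The set $\{\eta<1\}$ has volume $O(\mathcal R)$, and $|\nabla\eta|\le1/\sigma$. This bounds the first two terms of (6).

At every other center, Lemmas 9–12 apply with $\delta_a=\epsilon_a+C_U\sigma^2$. Let $m_a(x)$ be the mean of the Gaussian proportional to $e^{\Theta_a((x-a)/\sigma)}$, in the original latent coordinates. Define

$$\phi=\sum_a\chi_am_a\quad\text{on }O.$$

*Neighboring fits agree.* Suppose the supports of $\chi_a$ and $\chi_{a'}$ meet. Both balls $a+\sigma\mathbb B$ and $a'+\sigma\mathbb B$ contain the ball of radius $\sigma$ about $a$. By (3), at some point of that ball the encoder has bounded mean, covariance and inverse covariance in both latent normalizations. Their affine transition map and its inverse are therefore bounded.

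Modulo terms constant in $z$, both $\Theta_a$ and $\Theta_{a'}$ approximate $\log q$. They are bounded affine functions, so (3) shows that their coefficients agree to $O(\epsilon_a+\epsilon_{a'})$. The same accuracy holds for $m_a$ and $m_{a'}$ in $C^2$ on the overlap, in the normalization and rescaled coordinates of $a$.

*The glued map nearly satisfies (1).* Work in these coordinates on the support of $\chi_a$. Let $\delta$ be the largest $\delta_{a'}$ among the neighboring centers that are not bad. The rescaled manifold is a graph over the $u$-space, with normal component $O(\sigma)$ in $C^2$. Its metric is $I+O(\sigma^2)$ in $C^1$.

The local mean is $(I+B_\xi)^{-1}W\xi$. By Lemma 11 and the inequality $\sigma|B|\le\sigma^2+|B|^2$,

$$\phi(u)=u-B_uu+O(\delta)\quad\text{in }C^2.$$

Thus $d\phi=I+O(\sqrt\delta)$ is invertible, and for unit vectors $v$,

$$\Gamma(v,v)=2B_vv+O(\delta),\qquad T(v,v,v)=O(\delta).$$

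Undoing the rescaling gives $|T|\le C\delta/\sigma$. Summing over the centers and using (4) proves (6).

Finally, in this normalization $d\phi$ is close to $I$, and $\Sigma(x)$ is comparable to $I$ at some $x\in a+\sigma\mathbb B$. Undoing the normalization proves the determinant assertion. ∎

### B.6. Proof of Lemma 14

It suffices to find a vector field $X$ with

$$|X|\le C|\Gamma|,\qquad\operatorname{div}X\ge c|\Gamma|^2-C(1+|T|^2). \tag{8}$$

The lemma then follows on multiplying by $\chi^2$, integrating by parts and applying Young's inequality.

In an orthonormal frame, write $\Gamma_{a,bc}=\langle\Gamma(e_b,e_c),e_a\rangle$, and set

$$\tau=\sum_i\Gamma(e_i,e_i),\qquad t=\sum_{a,i}\Gamma_{i,ia}\,e_a.$$

We repeatedly use

$$\Gamma_{a,bc}+\Gamma_{b,ca}+\Gamma_{c,ab}=3T_{abc}. \tag{9}$$

In particular, $\tau=-2t+O(|T|)$ and $\sum\Gamma_{a,ib}\Gamma_{b,ia}=-\frac12|\Gamma|^2+O(|T||\Gamma|)$. Contracting (5) gives the classical divergence form of scalar curvature,

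$$\mathrm{Scal}=\operatorname{div}(\tau-t)-\langle\tau,t\rangle+\sum\Gamma_{a,ib}\Gamma_{b,ia}.$$

Hence

$$\operatorname{div}(\tau-t)=\tfrac12|\Gamma|^2-2|t|^2+O(1+|T||\Gamma|). \tag{10}$$

*The case $d=2$.* Equation (9) gives $|\Gamma|^2=6|t|^2+O(|T||\Gamma|)$. The quadratic term in (10) is thus $\frac16|\Gamma|^2$, and $X=\tau-t$ satisfies (8).

*The case $d\ge4$.* Put $J=|\det d\phi|^{-1}$, so that $t=\nabla\log J$. After rescaling $\phi$, we may assume $e^{-b}\le J\le e^b$. By (10),

$$\operatorname{div}\big(J^{-2/3}(\tau-t)\big)=J^{-2/3}\big(\tfrac12|\Gamma|^2+O(1+|T||\Gamma|)\big).$$

So $X=J^{-2/3}(\tau-t)$ satisfies (8).

*The case $d=3$.* Let $e_1$ be the normalized coordinate field $\partial/\partial\phi^1$, and let $e_3$ be the normalized gradient of $\phi^3$. They are orthogonal. Complete them to an orthonormal frame.

Write $\simeq$ for equality up to $O(1+|T||\Gamma|)$ and the divergence of a field of size $O(|T|)$. For $N\in\{e_1,e_3\}$, put

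$$L=\Gamma(N,\cdot),\qquad a=LN,\qquad\beta=\sum_i\langle(\nabla_{e_i}\Gamma)(N,N),e_i\rangle.$$

Up to $O(|T|)$, equation (9) gives $L^\top N=-a/2$ and $\langle\Gamma(v,v'),N\rangle=-\langle(L+L^\top)v,v'\rangle$.

We have $|\nabla N|\le C|\Gamma|$. So every complete contraction of $\nabla T\otimes N\otimes N$ is $\simeq0$, by the product rule. Computing $\mathrm{Ric}(N,N)$ from (5) as $\sum_i\langle\mathrm{Rm}(e_i,N)N,e_i\rangle$ and as $\sum_i\langle\mathrm{Rm}(N,e_i)e_i,N\rangle$ therefore gives

$$0\simeq\beta-\langle\nabla_Nt,N\rangle-\langle t,a\rangle+\operatorname{tr}L^2,$$

$$0\simeq\tfrac12\beta-2\langle\nabla_Nt,N\rangle-\langle t,a\rangle-\operatorname{tr}L^2-|L|^2.$$

Eliminating $\nabla_Nt$ yields $\beta\simeq\frac23(\langle t,a\rangle-|L|^2)-2\operatorname{tr}L^2$. Also,

$$\operatorname{div}\Gamma(N,N)=\beta+2\operatorname{tr}(L\nabla N).$$

The field $\partial/\partial\phi^1$ and the form $d\phi^3$ are parallel for $\nabla-\Gamma$. Hence $\nabla N=(I-NN^\top)L$ for $N=e_1$, and $\nabla N=(I-NN^\top)(L+L^\top)+O(|T|)$ for $N=e_3$. With subscripts indicating the choice of $N$, we obtain

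$$-6\operatorname{div}\Gamma(e_1,e_1)\simeq4|L_1|^2-6|a_1|^2-4\langle t,a_1\rangle,$$

$$3\operatorname{div}\Gamma(e_3,e_3)\simeq4|L_3|^2-3|a_3|^2+2\langle t,a_3\rangle.$$

Put $x_{ij}=\Gamma_{i,jj}$ for $i\ne j$, and $y_i=\Gamma_{i,jk}$ for distinct $i,j,k$. Up to $O(|T|)$, we have $\Gamma_{j,ij}=-x_{ij}/2$, $\Gamma_{i,ii}=0$ and $t_i=-\frac12\sum_{j\ne i}x_{ij}$. So these variables control all of $\Gamma$, up to $O(|T|)$. The sum of the two right sides is, up to $O(|T||\Gamma|)$,

$$\begin{aligned}&(x_{12}^2-x_{12}x_{13}+2x_{13}^2)+(x_{21}^2+x_{21}x_{23}+x_{23}^2)\\&\qquad+(2x_{31}^2+2x_{31}x_{32}+x_{32}^2)+4(y_1^2+2y_2^2+y_3^2).\end{aligned}$$

This form is positive definite. Therefore $3\Gamma(e_3,e_3)-6\Gamma(e_1,e_1)$, corrected by a field of size $O(|T|)$, satisfies (8). ∎

### B.7. Proof of Lemma 15

Work on a ball $V$ in the coordinates given by $G$. Let $A_j$ be the Jacobian matrix of $\phi_j$. The connection form of $\nabla-\Gamma_j$ is $\alpha_j=A_j^{-1}dA_j$. Thus $\eta_j\alpha_j\rightharpoonup\alpha$ in $L^2(V)$, where $\alpha$ is the connection form of $\nabla-\Gamma$. We must show that $d\alpha+\alpha\wedge\alpha=0$.

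For $f\ge0$,

$$\int_V\int_V\int_0^1f(x+t(y-x))\,dt\,dy\,dx\le C\int_Vf.$$

Apply this to $f=1-\eta_j+|\nabla\eta_j|$ and to $f=\eta_j|\alpha_j|$. We obtain points $x_j$ with two properties. First, $\eta_j\ge1/2$ on $[x_j,y]$ for all $y$ outside a set of measure $o(1)$. Second, the integral of $\eta_j|\alpha_j|$ along this segment is bounded on average over $y$.

Compose $\phi_j$ with a linear map so that $A_j(x_j)=I$. This does not change $\alpha_j$. Give $GL^+(d)$ its standard left-invariant metric, which is complete. The two properties show that $\operatorname{dist}(A_j,I)$ is bounded in probability on $V$.

For each $f\in C_c^\infty(GL^+(d))$, the functions $\eta_jf(A_j)$ are bounded in $H^1(V)$. Rellich's theorem and a diagonal argument give a subsequence along which $A_j$ converges in measure to a map $A:V\to GL^+(d)$. Passing to the limit in the derivative of $\eta_jf(A_j)$ gives

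$$f(A)\in H^1(V),\qquad d(f(A))=df_A(A\alpha).$$

The identity $d(u\,dv)=du\wedge dv$ holds for $H^1$ functions. Every compactly supported smooth one-form on the group is a finite sum of forms $f_1\,df_2$ with $f_i\in C_c^\infty$. So pullback by $A$ commutes with $d$ on such forms.

Take compactly supported cutoffs $0\le\zeta_R\le1$ on the group with $\zeta_R\to1$ and $|\nabla\zeta_R|\le1/R$. Applying the preceding fact to $\zeta_R$ times the Maurer–Cartan form gives

$$d(\zeta_R(A)\alpha)=-\zeta_R(A)\,\alpha\wedge\alpha+O(|\alpha|^2/R).$$

Since $\alpha\in L^2(V)$, letting $R\to\infty$ completes the proof. ∎
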